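# GRADIENT AVERAGING AND NONINTEGRABLE DAMPING: ALMOST EVERY BOUNDED TRAJECTORY APPROACHES THE LOCAL MINIMIZERS OF AN ANALYTIC STRICT SADDLE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that moves along the running average of all past gradients behaves like the equation $\ddot x+a(t)\dot x+\nabla f(x)=0$, where the damping $a(t)$ decreases to zero. Let $f$ be a coercive $C^2$ function on $\mathbb R^n$ that is analytic or has isolated stationary points, and let each stationary point be a local minimizer or a strict saddle. We prove a zero–one law. If $\int a$ diverges, however slowly, then for almost every initial position and velocity, every cluster point of the trajectory is a local minimizer. If $\int a$ converges, then almost every trajectory has a nonstationary cluster point.

We also prove the first conclusion for bounded runs of Yun's memory efficient incremental gradient method, with $C^2$ components, no nonsmooth term, the identity metric, and a random initial point and initial gradient sum. It holds for the stepsizes $\alpha(k+1)^{-p}$, $0<p<1$, under cyclic, reshuffled or independent sampling, and for every constant stepsize under cyclic sampling. The proof uses Liouville's theorem and does not require the trajectories to converge.

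*2020 Mathematics Subject Classification.* 90C26, 65K05, 34D05, 37N40.

*Key words and phrases.* incremental gradient method, running average, vanishing damping, strict saddle, Liouville's theorem.

## 1. Introduction

This paper concerns the long-run behavior of low-storage methods for the smooth, possibly nonconvex problem

$$\min_{x\in\mathbb R^n}\ f(x):=\sum_{i=1}^m f_i(x).\tag{1}$$

A stationary point is a *strict saddle* if the Hessian there has a negative eigenvalue. In many applications all other stationary points are local minimizers. An example is low-rank factorization,

$$f(X)=\sum_{i,j}\big((XX^T)_{ij}-M_{ij}\big)^2,\qquad X\in\mathbb R^{d\times r},$$

where $M$ is positive semidefinite of rank $r$ [6]. For $r\ge2$ its stationary points are not isolated.

The incremental methods of [1, 15] keep one gradient for each component. Yun [16] reduced the storage to $O(n)$ by keeping only a running average. Without a regularizer and with the identity metric, his method is

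$$g^k=\frac1{k+1}\Big(s+m\sum_{r=0}^k\nabla f_{i_r}(x^r)\Big),\qquad x^{k+1}=x^k-\alpha_kg^k,\tag{2}$$

with $s=0$ and cyclic indices $i_k$. For stepsizes that force the iterates to move slowly, he proved that a bounded run has at least one stationary cluster point. He asked whether ordinary diminishing or constant stepsizes can be used, and whether all cluster points are stationary.

With $\alpha_k=\alpha(k+1)^{-p}$ and $0\le p<1$, the iteration (2) is a discretization of

$$\ddot x(t)+a(t)\dot x(t)+\nabla f(x(t))=0\tag{3}$$

with $a(t)\sim\frac{1+p}{(1-p)t}$. The choice $a(t)=3/t$ is the continuous model of Nesterov's method [14]. Behind Yun's questions lies a basic one about (3): how much damping is needed to bring a typical trajectory to a local minimizer?

Cabot, Engler and Gadat [3] studied (3) because of its link with averaged gradients. For nonconvex functions with finitely many stationary points, under further conditions on $f$ and $a$, they showed that a trajectory spends most of its time near one of these points. Their theorem on generic convergence to a local minimizer is confined to dimension one. Haraux and Jendoubi [8] proved convergence to a stationary point when the damping decays like a sufficiently small power of $t$.

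Generic convergence to local minimizers is known for constant damping [7] and for gradient descent [9]. Saddle avoidance for momentum methods is studied in [4, 11], and for stochastic methods in [5, 12, 13]. The usual argument first shows that the trajectory converges, and then shows that the limit is almost never a strict saddle.

For weak damping the first step is unavailable. Trajectories need not converge even for convex $f$ [3, 17], and almost all of them may fail to converge (Example 4.2). Moreover, ruling out convergence to a saddle does not rule out a trajectory that leaves a saddle and returns to it infinitely often, losing less energy on each trip.

We prove the following results. In all of them $f$ is $C^2$, and it either satisfies the Łojasiewicz inequality, as analytic functions do, or has isolated stationary points.

1. Let $f$ be coercive, let its stationary points be local minimizers or strict saddles, and let $a$ be continuous and decrease to zero. If $\int_0^\infty a=\infty$, then almost every solution of (3) has only local minimizers as cluster points. If $\int_0^\infty a<\infty$, then almost no solution does (Theorem 3.1).
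2. Under the same condition on stationary points, and with $C^2$ components, almost every $(x^0,s)$ that gives a bounded run of (2) gives only local minimizers as cluster points. This holds for $0<p<1$ with cyclic, reshuffled or independent indices, and for $p=0$ with cyclic indices (Theorem 3.2). No nondegeneracy of the sampling noise is assumed. The statement is false if $s$ is fixed at $0$ (Example 4.1).
3. Without the condition on stationary points, the positive results hold in a weaker form: the distance to the set of second-order stationary points tends to zero in a weighted time average.

To our knowledge, the first result is new even for Morse functions in the plane. The second answers both of Yun's questions for this class of smooth problems, with random initialization.

The proof compares two time scales. Put $A(t)=\int_0^ta$. By Liouville's theorem, the flow up to time $t$ contracts volume in phase space by the factor $e^{-nA(t)}$. The states that remain near a strict saddle for a time $\ell$ have volume $O(e^{-\kappa\ell})$. Hence very few trajectories can stay near a saddle for a large multiple of $A(t)$. On the other hand, the available energy is finite, and we show that this forces every bounded trajectory to be almost motionless on most time windows of that length. Most of these windows must therefore be spent away from strict saddles.

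The local volume estimate is a simple case of the volume lemma of Bowen and Ruelle [2], and the length estimate adapts the argument of Łojasiewicz [10]. The new step is the comparison of the two through Liouville's theorem.

Throughout, $\|\cdot\|$ is the Euclidean norm, and "vol" and "almost every" refer to Lebesgue measure on $\mathbb R^{2n}$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors. We write

$$\mathcal S=\{x\mid\nabla f(x)=0,\ \nabla^2f(x)\succeq0\}.$$

For $z=(x,v)\in\mathbb R^{2n}$ we set

$$E(z)=f(x)+\tfrac12\|v\|^2,\qquad G(z)=\|\nabla E(z)\|,\qquad D(z)=\min\{1,\operatorname{dist}(z,\mathcal S\times\{0\})\},$$

with $D\equiv1$ if $\mathcal S$ is empty.

## 2. Averaged gradient method and vanishing damping

This section states the assumptions and the method. It then proves four lemmas that apply both to the method and to (3).

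**Assumption 1.** The function $f$ is $C^2$ on $\mathbb R^n$, and at least one of the following holds.

(a) Each stationary point $\bar x$ has a neighborhood on which $|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|$, for some $\theta\in[\frac12,1)$ and some $C$.

(b) The stationary points of $f$ are isolated.

**Assumption 2.** Every point of $\mathcal S$ is a local minimizer of $f$.

Analytic functions satisfy Assumption 1(a) [10]. Morse functions satisfy both assumptions. By Sard's theorem, any $C^2$ function becomes a Morse function after the addition of almost any linear term.

We treat a family of methods that contains (2).

> **Algorithm 1** (Incremental gradient method with vanishing damping)
>
> Choose $z^0=(x^0,v^0)\in\mathbb R^{2n}$. For $k=0,1,\dots$, obtain $z^{k+1}=(x^{k+1},v^{k+1})$ as follows.
>
> **Step 1:** Evaluate $u^k=m\nabla f_{i_k}(x^k)$.
>
> **Step 2:** Set $w^k=v^k-h_ku^k$.
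>
> **Step 3:** Set $x^{k+1}=x^k+h_kw^k$ and $v^{k+1}=\beta_kw^k$.

An *epoch* consists of the iterations $lm,\dots,lm+m-1$ for some integer $l\ge0$.

**Assumption 3.** Each $f_i$ is $C^2$ on $\mathbb R^n$. For some $h_0>0$ and $p\in[0,1)$,

$$h_k=h_0(k+1)^{-(1+p)/2},\qquad 0<\beta_k<1,\qquad 1-\beta_k\asymp\frac1{k+1}.$$

The indices do not depend on $z^0$, and one of the following holds.

(i) $i_k=(k\bmod m)+1$.

(ii) $p>0$, and the indices in each epoch form a permutation of $1,\dots,m$.

(iii) $p>0$, and the indices are independent and uniform on $\{1,\dots,m\}$.

In case (ii) we regard the sequence of permutations as fixed, so every realization of random reshuffling is covered.

To recover (2) with $\alpha_k=\alpha(k+1)^{-p}$, take

$$h_k=\sqrt{\alpha_k/(k+1)},\qquad\beta_k=h_{k+1}/h_k,\qquad v^0=-h_0s.$$

Induction gives $w^k=-(k+1)h_kg^k$, and hence $h_kw^k=-\alpha_kg^k$.

The first lemma concerns a single unit of time.

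**Lemma 2.1.** *Let $f$ be $C^2$ and $\varepsilon\ge0$. Let $z=(x,v):[0,1]\to\mathbb R^{2n}$ be measurable, with $\|z(t)\|\le R$ and*

$$\Big\|z(t)-z(0)-\int_0^t\big(v,-\nabla f(x)\big)\,d\tau\Big\|\le\varepsilon+R\int_0^t\|v\|\,d\tau\qquad(0\le t\le1).$$

*Then, with $C$ depending only on $f$ and $R$,*

$$\|z(t)-z(0)\|\le C\big(G(z(0))+\varepsilon\big),\qquad D(z(t))\le C\big(D(z(0))+\varepsilon\big),\tag{4}$$

$$G(z(0))^2\le C\Big(\int_0^1\|v\|^2d\tau+\varepsilon^2\Big).\tag{5}$$

*Proof.* The function $G$ is Lipschitz on bounded sets, and $\|v\|\le G(z)$. Hence

$$\|z(t)-z(0)\|\le\varepsilon+C\int_0^t\big(G(z(0))+\|z(\tau)-z(0)\|\big)\,d\tau.$$

Gronwall's inequality gives the first bound in (4). The second follows because $D$ is $1$-Lipschitz and $G\le CD$ on bounded sets.

Put $I=\int_0^1\|v\|\,d\tau$. Then $\|x(t)-x(0)\|\le C(I+\varepsilon)$, and therefore

$$\|v(t)-v(0)+t\nabla f(x(0))\|\le C(I+\varepsilon).$$

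Integration gives $\int_0^1\|v(0)-t\nabla f(x(0))\|\,dt\le C(I+\varepsilon)$. The left side is a norm of the pair $(v(0),\nabla f(x(0)))$. Equivalence of norms and the Cauchy–Schwarz inequality give (5). □

For the remaining lemmas, let $a_0\ge a_1\ge\cdots>0$ satisfy

$$a_j\to0,\qquad A_j:=\sum_{i<j}a_i\to\infty.$$

The *weight* of a set of indices is the sum of the corresponding $a_j$. Let $\Phi_j:\mathbb R^{2n}\to\mathbb R^{2n}$ be injective $C^1$ maps, and write $z_{j+1}=\Phi_j(z_j)$. We assume two properties.

**(M1)** There is $b>0$ such that $|\det(\partial z_j/\partial z_0)|\ge e^{-b(1+A_j)}$ for all $j$ and $z_0$.

**(M2)** For every stationary point $\bar x$, we have $\Phi_j'(z)\to\exp\mathcal J(\bar x)$ as $j\to\infty$ and $z\to(\bar x,0)$ jointly, where

$$\mathcal J(\bar x)=\begin{pmatrix}0&I\\-\nabla^2f(\bar x)&0\end{pmatrix}.$$

For $R\ge1$, put $\eta_j=e^{-A_j/R}$. Let $\Omega_R$ be the set of $z_0$ such that, for all $0\le i\le j$,

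$$\|z_j\|\le R,\qquad\|z_{j+1}-z_j\|\le R\big(G(z_j)+\eta_j\big),\tag{6}$$

$$E(z_j)+\frac1R\sum_{l=i}^{j-1}a_lG(z_l)^2\le E(z_i)+R\eta_i.\tag{7}$$

These sets are compact and increase with $R$.

**Lemma 2.2.** *Let $\bar x$ be a strict saddle. There are an open ball $U$ centered at $(\bar x,0)$ and constants $C,\kappa,j_0>0$ with the following property. For $j\ge j_0$ and $\ell\ge1$, the set of $z\in U$ whose successive images under $\Phi_j,\dots,\Phi_{j+\ell-1}$ all lie in $U$ has volume at most $Ce^{-\kappa\ell}$.*

*Proof.* If $-\lambda<0$ is an eigenvalue of $\nabla^2f(\bar x)$, then $e^{\sqrt\lambda}$ is an eigenvalue of $L=\exp\mathcal J(\bar x)$. Write $\mathbb R^{2n}=X^u\oplus X^c$, where $X^u\ne\{0\}$ is the spectral subspace for the eigenvalues of modulus greater than $1$, and $X^c$ is that for the others.

For small $\sigma>0$ there are norms on these subspaces such that

$$|L\zeta|\ge(1+3\sigma)|\zeta|\ \text{ on }X^u,\qquad|L\zeta|\le(1+\sigma)|\zeta|\ \text{ on }X^c.$$

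Use the norm $|\zeta|=\max\{|\zeta^u|,|\zeta^c|\}$ on the direct sum. By (M2), we can choose $U$ and $j_0$ so that $|\Phi_j'-L|\le\sigma$ on $U$ for $j\ge j_0$.

Suppose two points of $U$ have a difference $\zeta$ with $|\zeta^u|\ge|\zeta^c|$. The difference $\zeta_+$ of their images satisfies

$$|\zeta_+^u|\ge(1+2\sigma)|\zeta|\ge|\zeta_+^c|.$$

This estimate can be repeated as long as both orbits stay in $U$. So the set in the statement meets each translate of $X^u$ in a set of diameter at most $C(1+2\sigma)^{-\ell}$. Fubini's theorem finishes the proof. □

The next lemma shows that every orbit starting in $\Omega_R$ is almost motionless on most windows whose length is any fixed multiple of $A_J$.

**Lemma 2.3.** *Let Assumption 1 hold, and fix $R\ge1$ and $Q,\gamma>0$. Given $J$, put $\ell=\lceil QA_J\rceil$. Call an index $j$ quiet if $j\ge\ell$, $G(z_j)\le\gamma$, and*

$$\|z_i-z_j\|\le\gamma\qquad(j-\ell\le i\le j).$$

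*As $J\to\infty$, the indices $j<J$ that are not quiet have weight $o(A_J)$, uniformly in $z_0\in\Omega_R$.*

*Proof.* Write $G_i=G(z_i)$ and $y_i=G_i+\eta_i^{1/2}$. Let $V$ consist of $0$ and the values of $f$ at the stationary points of norm at most $R$. Under either part of Assumption 1, compactness shows that $V$ is finite.

*A monotone energy.* Define

$$e_i=\sup_{j\ge i}\Big\{E(z_j)+\frac1R\sum_{l=i}^{j-1}a_lG_l^2\Big\}.$$

By (7) and this definition,

$$E(z_i)\le e_i\le E(z_i)+R\eta_i,\qquad e_{i+1}\le e_i-a_iG_i^2/R.$$

The intervals $I_i=[e_i-a_iG_i^2/R,\ e_i]$ therefore have disjoint interiors and lie in a fixed bounded interval. In particular, $\sum_ia_iG_i^2\le C$.

Fix $\delta\in(0,1)$. Since the $a_i$ are bounded, $\sum_ia_i\eta_i^{1/2}$ converges by comparison with an integral. Choose $i_0\ge1$, independent of $z_0$, such that

$$\sum_{i\ge i_0}a_i\eta_i^{1/2}\le\delta,\qquad R\eta_i\le\delta/2\ \text{ and }\ |I_i|\le\delta\quad(i\ge i_0).$$

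Let $B$ be the set of $i$ such that $i<i_0$ or $\operatorname{dist}(e_i,V)>\delta$. Since $e_i$ is monotone, $B$ is a union of at most $|V|+2$ intervals of integers.

If $i\in B$ and $i\ge i_0$, then $\operatorname{dist}(E(z_i),V)\ge\delta/2$. By compactness, $G_i$ is then bounded below by a positive constant depending on $\delta$. Hence the weight of $B$ is at most a constant $C_\delta$.

*Motion outside $B$.* For $i\notin B$, the interval $I_i$ lies within distance $2\delta$ of $V$. Thus

$$\sum_{i\notin B}a_iy_i^2\le C\delta,\tag{8}$$

where $C$ does not depend on $\delta$.

Suppose now that Assumption 1(a) holds. Compactness gives one $\theta\in[\frac12,1)$ such that $\operatorname{dist}(f(x),V)^\theta\le C\|\nabla f(x)\|$ for $\|x\|\le R$. Since $2\theta\ge1$, also $\operatorname{dist}(E(z),V)^\theta\le CG(z)$ for $\|z\|\le R$. Therefore, for $\tau\in I_i$,

$$\operatorname{dist}(\tau,V)^\theta\le C\big(G_i+\eta_i^\theta+G_i^{2\theta}\big)\le Cy_i.$$

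It follows that

$$a_i\big(y_i-2\eta_i^{1/2}\big)\le\frac{a_iG_i^2}{y_i}\le C\int_{I_i}\operatorname{dist}(\tau,V)^{-\theta}\,d\tau.$$

Summing over $i\notin B$ gives

$$\sum_{i\notin B}a_iy_i\le C\delta^{1-\theta}.\tag{9}$$

Put $\nu=1$ if Assumption 1(a) holds, and $\nu=2$ otherwise. By (8) and (9), $\sum_{i\notin B}a_iy_i^\nu\le\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$.

*Counting windows.* There is $\gamma'>0$, depending only on $f$, $R$ and $\gamma$, such that an index $j\ge\ell$ is quiet whenever

$$\sum_{i=j-\ell}^jy_i^\nu\le\gamma'.$$

For $\nu=1$, this follows from (6) with $\gamma'=\gamma/R$.

For $\nu=2$, the function $G$ has finitely many zeros in the ball of radius $R$. Take $\rho\le\gamma/2$ less than a third of every distance between two of them. If $\gamma'$ is small, every $z_i$ in the window has $G_i\le\gamma$ and lies within $\rho$ of a zero, and by (6) every step has length at most $\rho$. The whole window then lies within $\rho$ of the same zero, so $j$ is quiet.

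The indices $j$ for which $[j-\ell,j]$ meets $B$ include all $j<\ell$. Since any $\ell$ consecutive indices have weight at most $A_\ell$, these indices have weight at most $C_\delta+(|V|+2)A_\ell$. Since $a_j\le a_i$ for $i\le j$, the remaining indices that are not quiet have weight at most

$$\frac1{\gamma'}\sum_{j\ge\ell}\ \sum_{\substack{j-\ell\le i\le j\\ i\notin B}}a_iy_i^\nu\le\frac{(\ell+1)\,\omega(\delta)}{\gamma'}.$$

Finally, $a_j\to0$ implies $A_\ell=o(\ell)=o(A_J)$. The total weight, divided by $A_J$, thus has upper limit at most $Q\omega(\delta)/\gamma'$, uniformly on $\Omega_R$. Let $\delta\to0$. □

**Lemma 2.4.** *Let Assumption 1 hold, and let $R\ge1$ and $\epsilon,q>0$. As $J\to\infty$, the following estimates hold.*

(a) $\operatorname{vol}\{z_0\in\Omega_R\mid\sum_{j<J}a_jD(z_j)\ge\epsilon A_J\}=O(e^{-qA_J})$.

(b) *Under Assumption 2,* $\operatorname{vol}\{z_0\in\Omega_R\mid\sup_{j\ge J}D(z_j)\ge\epsilon\}=O(e^{-qA_J})$.

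*Consequently, $A_J^{-1}\sum_{j<J}a_jD(z_j)\to0$ for almost every $z_0\in\bigcup_R\Omega_R$. Under Assumption 2, $D(z_j)\to0$ for almost every such $z_0$.*

*Proof.* (a) The compact set $\{z\mid\|z\|\le R,\ G(z)=0,\ D(z)\ge\epsilon/3\}$ consists of points $(\bar x,0)$ with $\bar x$ a strict saddle. Choose finitely many balls from Lemma 2.2 whose concentric balls of half the radius cover this set. Let $C,\kappa,j_0$ be valid for all of them.

By compactness there is $\gamma>0$, smaller than each half radius, such that the half balls cover

$$\{z\mid\|z\|\le R,\ G(z)\le\gamma,\ D(z)\ge\epsilon/3\}.$$

Apply Lemma 2.3 with this $\gamma$ and with $Q=(b+q)/\kappa$.

For $j_0+\ell\le j<J$, let $N_j$ be the set of $z_0$ for which $z_{j-\ell},\dots,z_j$ all lie in one of the chosen balls. Lemma 2.2 bounds the volume of the image of $N_j$ under $z_0\mapsto z_{j-\ell}$. By (M1) and a change of variables,

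$$\operatorname{vol}N_j\le Ce^{bA_J-\kappa\ell}\le Ce^{-qA_J}.\tag{10}$$

If such a $j$ is quiet and $D(z_j)\ge\epsilon/3$, then $z_0\in N_j$. Since $D\le1$ and $A_{j_0+\ell}=o(A_J)$, Lemma 2.3 gives, uniformly on $\Omega_R$,

$$\sum_{j<J}a_jD(z_j)\le\frac\epsilon3A_J+o(A_J)+\sum_{j_0+\ell\le j<J}a_j\mathbf 1_{N_j}(z_0).$$

For large $J$, the event in (a) forces the last sum to be at least $\epsilon A_J/3$. By (10), the integral of that sum is at most $CA_Je^{-qA_J}$. Markov's inequality proves (a).

(b) We first show that there are $\epsilon'>0$ and $j_1$ such that, on $\Omega_R$,

$$j\ge j_1\ \text{ and }\ D(z_j)<\epsilon'\quad\Longrightarrow\quad\sup_{i\ge j}D(z_i)<\epsilon.\tag{11}$$

Let $\mathbb B$ be the closed ball of radius $R+1$. The function $E$ takes finitely many values on $(\mathcal S\times\{0\})\cap\mathbb B$. For such a value $\bar e$, let $M$ be the part of this set on which $E=\bar e$, and put $d(z)=\operatorname{dist}(z,M)$. If $D(z_j)<1$, then $D(z_j)=d(z_j)$ for one of these finitely many compact sets. It therefore suffices to treat one $M$.

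By Assumption 2, $E\ge\bar e$ on an open neighborhood of $M$. A point of this neighborhood with $E=\bar e$ is a local minimizer of $E$, so it belongs to $M$ if it belongs to $\mathbb B$. Hence, for some $\rho\in(0,\epsilon)$,

$$E>\bar e\quad\text{on }\{z\in\mathbb B\mid0<d(z)\le\rho\}.$$

Since $G\le Cd$ on $\mathbb B$, (6) gives $d(z_{i+1})\le\Lambda d(z_i)+R\eta_i$ for a constant $\Lambda\ge1$. There is $\sigma>0$ such that $E\ge\bar e+2\sigma$ on the compact shell

$$\{z\in\mathbb B\mid\rho/(2\Lambda)\le d(z)\le\rho\}.$$

Choose $\epsilon'<\min\{1,\rho/(2\Lambda)\}$ so that $E<\bar e+\sigma$ wherever $d<\epsilon'$. Choose $j_1$ so that $R\eta_{j_1}<\min\{\sigma,\rho/2\}$.

If $j\ge j_1$ and $d(z_j)<\epsilon'$, then (7) keeps all later points out of the shell. Also, $d(z_i)<\rho/(2\Lambda)$ implies $d(z_{i+1})<\rho$, so the orbit cannot jump over the shell. This proves (11).

By (11), the event in (b) implies $D(z_j)\ge\epsilon'$ for all $j_1\le j<J$. Part (a), applied with $\epsilon'/2$, proves (b).

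For the last assertions, apply (a) and the Borel–Cantelli lemma along $J_r=\min\{J\mid A_J\ge r\}$, $r=1,2,\dots$, for rational $\epsilon$ and integer $R$. Since $A_{J_r}=r+O(1)$, convergence along this sequence implies convergence along all $J$. Under Assumption 2, let $J\to\infty$ in (b). □

## 3. Convergence analysis

We now apply Lemma 2.4, first to the differential equation and then to Algorithm 1. For a solution of (3), write $z(t)=(x(t),\dot x(t))$.

**Theorem 3.1.** *Let $f$ be coercive and satisfy Assumption 1. Let $a:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with $a(t)\to0$, and put $A(t)=\int_0^ta$.*

(a) *If $A(\infty)=\infty$, then for almost every $z(0)$,*

$$\frac1{A(T)}\int_0^Ta(t)D(z(t))\,dt\to0\qquad(T\to\infty).$$

(b) *Let $A(\infty)=\infty$ and let Assumption 2 hold. For almost every $z(0)$, we have $\dot x(t)\to0$, and every cluster point of $x(t)$ is a local minimizer of $f$. If the local minimizers are isolated, then $x(t)$ converges for these $z(0)$. Moreover, for every ball $Z\subset\mathbb R^{2n}$ and all $\epsilon,q>0$,*

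$$\operatorname{vol}\Big\{z(0)\in Z\ \Big|\ \sup_{t\ge T}D(z(t))\ge\epsilon\Big\}=O(e^{-qA(T)}).$$

(c) *If $A(\infty)<\infty$, then for almost every $z(0)$ the trajectory has a nonstationary cluster point.*

*Proof.* We have $\frac d{dt}E(z(t))=-a(t)\|\dot x(t)\|^2$. By coercivity, the solutions starting in a ball $Z$ exist for all $t\ge0$ and stay in a common bounded set. The vector field has divergence $-na(t)$, so Liouville's formula gives

$$\det\frac{\partial z(t)}{\partial z(0)}=e^{-nA(t)}.\tag{12}$$

(a), (b) Let $\Phi_j$ be the solution map from time $j$ to time $j+1$, and let $a_j=a(j+1)$. Then $0\le A(j)-A_j\le a(0)$, so (12) gives (M1).

Lemma 2.1 applies on every interval $[j,j+1]$, with $\varepsilon=0$. In particular, if $\bar x$ is stationary and $z(j)\to(\bar x,0)$, then $z(t)\to(\bar x,0)$ uniformly on that interval. The variational equation has the coefficient matrix

$$\begin{pmatrix}0&I\\-\nabla^2f(x(t))&-a(t)I\end{pmatrix},$$

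which then tends uniformly to $\mathcal J(\bar x)$ as $j\to\infty$. This proves (M2).

For solutions starting in $Z$, (4) gives (6), and (5) gives

$$E(z_j)-E(z_{j+1})\ge a_j\int_j^{j+1}\|\dot x\|^2dt\ge c\,a_jG(z_j)^2.$$

Thus $Z\subset\Omega_R$ for some $R$.

By (4), $D(z(t))\le CD(z_j)$ on $[j,j+1]$. Also $\sum_j(a(j)-a_j)\le a(0)$. Lemma 2.4 now gives (a), the volume bound in (b), and $D(z(t))\to0$ for almost every $z(0)$ under Assumption 2.

If $D(z(t))\to0$, then $\dot x(t)\to0$ and all cluster points lie in the closed set $\mathcal S$. The set of cluster points is connected, so it is a single point when the local minimizers are isolated.

(c) Suppose that all cluster points of a trajectory are stationary. Then $\nabla f(x(t))\to0$, and (3) gives $\ddot x(t)\to0$. Since $x$ is bounded, it follows that $\dot x(t)\to0$.

For every $\epsilon>0$, Fatou's lemma and (12) give

$$\operatorname{vol}\{z(0)\in Z\mid\dot x(t)\to0\}\le\liminf_{t\to\infty}\operatorname{vol}\{z(0)\in Z\mid\|\dot x(t)\|\le\epsilon\}\le Ce^{nA(\infty)}\epsilon^n.$$

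Let $\epsilon\to0$. □

For $a(t)=c/(1+t)$ with any $c>0$, the bound in (b) decays faster than every power of $T$.

**Theorem 3.2.** *Let $\{z^k\}$ be generated by Algorithm 1 under Assumptions 1 and 3. In case (iii), statements (a), (b) and (d) below hold with probability one over the indices.*

(a) *For almost every $z^0$, if $\{x^k\}$ is bounded, then*

$$\frac1{\log K}\sum_{k<K}\frac{D(z^k)}{k+1}\to0.$$

*In particular, some cluster point of $\{x^k\}$ belongs to $\mathcal S$.*

(b) *Let Assumption 2 hold. For almost every $z^0$, if $\{x^k\}$ is bounded, then all its cluster points are local minimizers of $f$. If in addition the local minimizers are isolated, then $\{x^k\}$ converges.*

(c) *Let Assumption 2 hold. In cases (i) and (ii), for all $R_0,\epsilon,q>0$,*

$$\operatorname{vol}\Big\{z^0\ \Big|\ \sup_k\|x^k\|\le R_0,\ \sup_{k\ge K}D(z^k)\ge\epsilon\Big\}=O(K^{-q}).$$

(d) *If $p>0$, $f$ is coercive, and each $f_i$ is bounded below and has a Lipschitz gradient, then $\{x^k\}$ is bounded for every $z^0$.*

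*Proof.* We prove (a)–(c) in five steps, and then (d).

*Step 1: time scale and volume.* Put $t_k=\sum_{r<k}h_r$. Assumption 3 gives

$$1+t_k\asymp(k+1)^{(1-p)/2},\qquad1-\beta_k\asymp\frac1{k+1}\asymp\frac{h_k}{1+t_k},\qquad h_k\le\frac C{1+t_k}.\tag{13}$$

Define $z(t)=(x(t),v(t))=z^k$ and $i(t)=i_k$ for $t_k\le t<t_{k+1}$. Let $\Phi_j$ be the composition of the iterations that take $z(j)$ to $z(j+1)$. Put $z_j=z(j)$ and $a_j=1/(j+1)$, so that $A_j=\log(j+1)+O(1)$.

One iteration consists of two shears followed by multiplication of the velocity by $\beta_k$. It is a $C^1$ diffeomorphism with determinant $\beta_k^n$. Since $\log\beta_k\ge-C/(k+1)$, (13) gives (M1).

*Step 2: bounded positions imply bounded velocities.* Suppose $\sup_k\|x^k\|\le R_0$. Then the $u^k$ are bounded. Given $k$, let $N=\lceil1/h_k\rceil$, so that $N\le C(k+1)$. For $k\le r<k+N$ we have $h_r\asymp h_k$ and

$$w^r=\pi_rv^k+O(1),\qquad\pi_r:=\prod_{l=k}^{r-1}\beta_l\ge c.$$

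Hence

$$x^{k+N}-x^k=\Big(\sum_{r=k}^{k+N-1}h_r\pi_r\Big)v^k+O(1).$$

The coefficient of $v^k$ is bounded below by a positive constant. Thus $\|v^k\|\le C$, uniformly over these runs.

*Step 3: averaging over the indices.* Let

$$\Delta_j=\max_{1\le i\le m}\ \sup_{j\le t\le j+1}\Big|\int_j^t\big(m\mathbf 1_{\{i(\tau)=i\}}-1\big)\,d\tau\Big|,\qquad\varepsilon_j=(j+1)^{-1/3}.$$

In cases (i) and (ii), a complete epoch beginning at $k$ contributes at most $m(h_k-h_{k+m})$ in absolute value, and these bounds telescope. There are at most two incomplete epochs. By (13), $\Delta_j=O(1/(j+1))$.

In case (iii), the integral is made of independent centered increments whose squared ranges sum to $O(1/(j+1))$. Hoeffding's maximal inequality gives

$$\Pr(\Delta_j>\varepsilon_j)\le2m\exp\big(-c(j+1)^{1/3}\big).$$

So $\Delta_j=O(\varepsilon_j)$ in all cases, almost surely in case (iii). Fix an index sequence with this property.

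Let $\psi_1,\dots,\psi_m$ be functions on $[j,t]\subset[j,j+1]$ whose size and total variation are $O(1)$. Integration by parts gives

$$\int_j^t\Big(m\psi_{i(\tau)}(\tau)-\sum_{i=1}^m\psi_i(\tau)\Big)d\tau=O(\varepsilon_j).\tag{14}$$

For an iteration belonging to $\Phi_j$ and starting in a fixed bounded set, (13) gives

$$z^{k+1}-z^k=h_k(v^k,-u^k)+O\big(h_k/(j+1)\big).$$

In particular, $z(t)$ has variation $O(1)$ on $[j,j+1]$ while it stays in that set. Summing, and applying (14) to $\psi_i=\nabla f_i(x(\cdot))$, we obtain

$$z(t)-z(j)=\int_j^t\big(v,-\nabla f(x)\big)\,d\tau+O(\varepsilon_j),\qquad j\le t\le j+1.\tag{15}$$

This holds up to and including the first iterate outside the set.

We can now verify (M2). Let $\bar x$ be stationary, and start at time $j$ from a point near $\bar z=(\bar x,0)$. Apply (15) in the unit ball about $\bar z$. Gronwall's inequality gives

$$\|z(t)-\bar z\|\le C\big(\|z(j)-\bar z\|+\varepsilon_j\big).$$

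When the right side is less than $1$, the orbit does not leave that ball during $[j,j+1]$.

As $j\to\infty$ and $z(j)\to\bar z$, the derivative of each iteration in $\Phi_j$ is therefore

$$I+h_k\begin{pmatrix}0&I\\-m\nabla^2f_{i_k}(\bar x)&0\end{pmatrix}+o(h_k),$$

uniformly over these iterations. Hence $Y(t)=\partial z(t)/\partial z(j)$ has size and variation $O(1)$, and (14) gives

$$Y(t)=I+\int_j^t\mathcal J(\bar x)Y(\tau)\,d\tau+o(1).$$

Gronwall's inequality shows that $Y(j+1)\to\exp\mathcal J(\bar x)$, which is (M2).

*Step 4: energy.* We claim that a run with $\sup_k\|x^k\|\le R_0$ satisfies

$$E(z^{k'})+c\sum_{r=k}^{k'-1}\frac{\|v^r\|^2}{r+1}\le E(z^k)+C(k+1)^{-\delta}\qquad(k\le k')\tag{16}$$

for some $\delta>0$. In cases (i) and (ii) the constants are uniform over these runs. In case (iii), the claim holds almost surely for each $z^0$, with a random $C$.

By Step 2, the whole sequence $\{z^k\}$ is bounded. Dropping the index $k$ on the right, we have the identity

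$$E(z^{k+1})-E(z^k)=f(x+hw)-f(x)-h\langle u,w\rangle-\frac{h^2}2\|u\|^2-\frac{1-\beta^2}2\|w\|^2.\tag{17}$$

Suppose first that $p>0$, and put $\xi^k=\nabla f(x^k)-u^k$. Then (17) gives

$$E(z^{k+1})-E(z^k)\le h_k\langle\xi^k,v^k\rangle-\frac{c\|v^k\|^2}{k+1}+Ch_k^2.$$

Here $\sum_{r\ge k}h_r^2=O((k+1)^{-p})$, so only the first term on the right needs attention.

In cases (i) and (ii), consider an epoch beginning at $k$. Within it, $z^r=z^k+O(h_k)$ and $h_r=h_k+O(h_k^2)$. The vectors $\nabla f(x^k)-m\nabla f_{i_r}(x^k)$ sum to zero over the epoch, so the terms $h_r\langle\xi^r,v^r\rangle$ sum to $O(h_k^2)$. An incomplete epoch contributes $O(h_k)$. This proves (16) with $\delta=\min\{p,\frac12\}$.

In case (iii), for every integer $R_1$, the partial sums of

$$\sum_r(r+1)^{p/4}h_r\langle\xi^r,v^r\rangle\mathbf 1_{\{\|z^r\|\le R_1\}}$$

form a martingale bounded in $L^2$. They are therefore bounded almost surely. On a bounded run, summation by parts gives

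$$\Big|\sum_{r=k}^{k'-1}h_r\langle\xi^r,v^r\rangle\Big|\le C(k+1)^{-p/4}.$$

This proves (16) with $\delta=p/4$.

Suppose now that $p=0$, so the order is cyclic and $h_k^2\asymp1/(k+1)$. The terms of order $h_k^2$ are no longer summable, and we cancel them by correcting the energy. Define an $m$-periodic sequence of functions by

$$\phi_{k+1}-\phi_k=mf_{i_k}-f,\qquad\phi_0+\cdots+\phi_{m-1}=0,$$

and set

$$\widetilde E_k=E(z^k)+h_k\big\langle\nabla\phi_k(x^k)-\tfrac12\nabla f(x^k),\,v^k\big\rangle.$$

We have $h_{k+1}v^{k+1}=h_kw^k+O(h_k^3)$, $v^k=w^k+h_ku^k$, and

$$u^k=(\nabla\phi_{k+1}-\nabla\phi_k+\nabla f)(x^k).$$

Expand (17) and the correction term about $x^k$. The terms of order $h_k$ cancel, leaving

$$\widetilde E_{k+1}-\widetilde E_k=h_k^2\,\Gamma_k(x^k,w^k)-\Big(\frac{1-\beta_k^2}2+o(h_k^2)\Big)\|w^k\|^2+O(h_k^3),$$

where, with all derivatives evaluated at $x$,

$$\Gamma_k(x,w)=\langle w,\nabla^2\phi_{k+1}w\rangle-\tfrac12\big(\|\nabla\phi_{k+1}\|^2-\|\nabla\phi_k\|^2\big)-\tfrac12\langle\nabla\phi_k+\nabla\phi_{k+1},\nabla f\rangle.$$

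The remainders are uniform because the Hessians are uniformly continuous on bounded sets.

For fixed $(x,w)$, each of the three terms of $\Gamma_k$ sums to zero over a period. Within an epoch beginning at $k$,

$$\Gamma_r(x^r,w^r)=\Gamma_r(x^k,w^k)+o(1)\|w^k\|^2+O(h_k).$$

Also $h_r^2=h_k^2+O(h_k^4)$, and both $\|w^r\|^2$ and $\|v^r\|^2$ equal $\|w^k\|^2+O(h_k)$. Since $1-\beta_k^2\asymp h_k^2$, the damping absorbs the terms $o(h_k^2)\|w^k\|^2$ for large $k$. Thus

$$\widetilde E_{k+m}-\widetilde E_k\le-c\sum_{r=k}^{k+m-1}\frac{\|v^r\|^2}{r+1}+Ch_k^3.$$

The tail $\sum_{r\ge k}h_r^3$, the difference $\widetilde E_k-E(z^k)$, and the contribution of an incomplete epoch are all $O((k+1)^{-1/2})$. Enlarging $C$ to cover the finitely many initial indices proves (16) with $\delta=\frac12$.

*Step 5: conclusion.* On a bounded run, (15) allows us to use Lemma 2.1 on $[j,j+1]$ with $\varepsilon=C\varepsilon_j$. Since $\eta_j\asymp(j+1)^{-1/R}$, (4) gives (6) for large $R$. By (5),

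$$a_jG(z_j)^2\le C\int_j^{j+1}\frac{\|v(t)\|^2}{1+t}\,dt+C(j+1)^{-5/3}.$$

By (13), the integral of $\|v(t)\|^2/(1+t)$ over $[t_r,t_{r+1}]$ is comparable to $\|v^r\|^2/(r+1)$. So (16) gives, for some $\delta'>0$ and all $j\le j'$,

$$E(z_{j'})+c\sum_{l=j}^{j'-1}a_lG(z_l)^2\le E(z_j)+C(j+1)^{-\delta'}.$$

This is (7) for large $R$.

In cases (i) and (ii), all $z^0$ with $\sup_k\|x^k\|\le R_0$ therefore lie in one set $\Omega_R$. In case (iii), Fubini's theorem shows that, for almost every index sequence, almost every $z^0$ with a bounded run lies in $\bigcup_R\Omega_R$.

By (4), $D(z(t))\le C(D(z_j)+\varepsilon_j)$ on $[j,j+1]$. In particular,

$$\sum_{k<K}\frac{D(z^k)}{k+1}\le C\sum_{j\le t_K}a_jD(z_j)+C.$$

Since $A_{\lfloor t_K\rfloor}\asymp\log K$ for large $K$, Lemma 2.4 proves (a), (c) and the first assertion of (b). Finally, $x^{k+1}-x^k\to0$ on a bounded run. Its set of cluster points is therefore connected, which proves the second assertion of (b).

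*Proof of (d).* Put

$$W_k=\tfrac12\|v^k\|^2+\sum_{i=1}^m\big(f_i(x^k)-\inf f_i\big).$$

If $\nabla f_i$ is $L_i$-Lipschitz, then $\|\nabla f_i\|^2\le2L_i(f_i-\inf f_i)$. Hence $u^k$, $v^k$, $w^k$ and $\xi^k$ are all $O(\sqrt{W_k})$. By (17) and (13),

$$W_{k+1}\le(1+Ch_k^2)W_k+h_k\langle\xi^k,v^k\rangle,\qquad\|z^{k+1}-z^k\|\le Ch_k\sqrt{W_k}.$$

In particular, $W_{k+1}\le CW_k$.

In cases (i) and (ii), the cancellation used in Step 4 gives $W_{k+m}\le(1+Ch_k^2)W_k$ for each epoch beginning at $k$. In case (iii), $W_k/\prod_{r<k}(1+Ch_r^2)$ is a nonnegative supermartingale. Since $\sum_kh_k^2<\infty$, the sequence $\{W_k\}$ is bounded, almost surely in case (iii). Coercivity finishes the proof. □

## 4. Examples

Two examples show that the form of the theorems cannot be simplified. The first explains why the initial sum $s$ in (2) is randomized. Any law of $(x^0,s)$ with a density is admissible, so $s$ may be arbitrarily small.

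**Example 4.1.** *Let $n=m=1$ and $s=0$ in (2). For any positive stepsizes there is a smooth coercive Morse function for which an interval of starting points leads to a local maximizer.*

Put $s^k=(k+1)g^k$ and $h_k^2=\alpha_k/(k+1)$. Where $f(x)=-x^2/2$, the iteration for $k\ge1$, solved backward, reads

$$x^k=x^{k+1}+h_k^2s^k,\qquad s^{k-1}=s^k+x^k.$$

This linear map sends each nonzero nonnegative pair to a positive pair. The pairs $(x^1,s^0)$ for which $(x^K,s^{K-1})$ is nonnegative thus form a decreasing sequence of closed nontrivial cones.

By compactness of the unit circle, these cones contain a common pair $(1,\sigma)$ with $\sigma>0$. Along its orbit, $x^k$ is positive and decreasing, and $\sum_{k\ge1}x^k\le\sigma$. Hence $x^k\to0$.

Let $\lambda=1+h_0^2\sigma$. Choose a smooth even $f$ such that

$$f'(x)=-x\ \text{ for }|x|\le1,\qquad f'(x)=\sigma x/\lambda\ \text{ for }|x|\ge(1+\lambda)/2,$$

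and such that $f'$ has exactly one zero, which is simple, in $(1,(1+\lambda)/2)$. For $x^0\in[(1+\lambda)/2,\lambda]$, the first iteration gives $(x^1,s^0)=(x^0/\lambda)(1,\sigma)$. The later iterates remain in $(0,1]$ and converge to the local maximizer $0$.

**Example 4.2.** *Under the hypotheses of Theorem 3.1(b), almost every trajectory can fail to converge when the minimizers are not isolated.*

Take $f(x)=(\|x\|^2-1)^2$ on $\mathbb R^2$ and $a(t)=c/(1+t)$ with $0<c\le1$. The origin is a strict saddle and the unit circle consists of minimizers. By Theorem 3.1, $\|x(t)\|\to1$ for almost every initial state.

The angular momentum $\mu=x_1\dot x_2-x_2\dot x_1$ satisfies $\mu(t)=\mu(0)(1+t)^{-c}$. If $\mu(0)\ne0$, the angular velocity $\mu/\|x\|^2$ has constant sign and is not integrable. So, for almost every initial state, every point of the circle is a cluster point.

## 5. Conclusions and extensions

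For coercive functions satisfying Assumptions 1 and 2, and for damping that decreases to zero, the condition $\int a=\infty$ is necessary and sufficient for almost every solution of (3) to approach the set of local minimizers. Under Assumption 3, the same argument applies to bounded runs of the running-average incremental method from almost every initial state. That method keeps $O(n)$ storage and evaluates one component gradient per iteration.

Several questions remain. Our results do not cover the nonsmooth regularizer or the variable metric allowed in [16]. A proximal step can contract volume much faster than (M1) permits, so this extension needs another idea. Without Assumption 2 we prove only convergence in a weighted average. Is every cluster point still stationary for almost every trajectory of an arbitrary coercive analytic function? Finally, the constants in our volume bounds depend on $f$ through compactness, and explicit bounds for problems such as low-rank factorization would be useful.
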